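\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rd}{\mathrm{d}}
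\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large Polynomial-Time Sampling of Ising Models\\ with Spectral Outliers of Either Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Ising model can be sampled in polynomial time when the spectrum of its interaction matrix $J$ fits in an interval shorter than one. \citet{klr} extended this to a constant number of outlying eigenvalues, at a cost that is polynomial in the size of the positive outliers but exponential in the size of the negative ones. In this paper, we remove the exponential dependence, with no condition on the eigenvectors or the external field. If all but $r$ eigenvalues lie in an interval of length $1-\delta$, then sampling and approximating the partition function on $n$ spins take time $(n(1+\|J\|))^{O_\delta(r+1)}$. More generally, we sample a high-temperature Ising model conditioned on a linear equation over any abelian group of polynomial order, however unlikely the equation is. The main tool is a concentration inequality: splitting the equation at random into a constant number of equations makes the conditioned model sub-Gaussian up to a polynomial factor.
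\end{abstract}

\section{Introduction}
An \emph{Ising model} on $n$ spins is a distribution $\pi_{J,h}(x)=Z(J,h)^{-1}\exp(\frac12\ip{x}{Jx}+\ip{h}{x})$ on $\{\pm1\}^n$, where $J$ is a symmetric matrix and $h\in\R^n$ is an external field. Boltzmann machines, Hopfield networks, and posteriors of binary signals under Gaussian linear measurements all have this form. Inference in them amounts to sampling from $\pi_{J,h}$ and estimating the \emph{partition function} $Z(J,h)$. Both tasks are tractable when the spectrum of $J$ lies in an interval of length less than one \citep{bb,ekz,ajkpv}, and they become NP-hard for any length greater than one \citep{gkk}. Many models meet this condition only after a few \emph{outlying} eigenvalues are set aside. \citet{klr} gave an algorithm for such approximately low-rank models.

However, their running time treats the two ends of the spectrum differently. A positive outlier $\lambda$ costs a factor $\mathrm{poly}(n,\lambda)$, whereas a negative outlier $-\lambda$ costs $\exp(O(\lambda))$. Negative outliers are what observations produce: one linear measurement with noise level $\sigma$ creates an eigenvalue of order $-1/\sigma^2$. \citet{klr} also proved that a single negative outlier can make sampling NP-hard, but their reduction from number partitioning needs exponentially large entries. The range between logarithmic and exponential $\lambda$ was thus left open. Subsequent work covers parts of this range, in which the outlier points in the all-ones direction \citep{akv} or the Glauber dynamics still mixes rapidly \citep{ms,gsz}.

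In this work, we show that outliers of both signs cost only a polynomial factor. We obtain this from a sampler for high-temperature Ising models under exact linear constraints.

\subsection{Contributions}
After rounding, the contribution of $r$ outliers to the energy is a function of a sum $\sum_{i:x_i=1}g_i$ in a group of order $q=(n(1+\|J\|))^{O(r)}$. It is therefore enough to sample the high-temperature part of the model on each level set of this sum. Such a level set may have exponentially small probability, and the conditioned model may have several distant modes. We color the spins at random with a constant number of colors and condition on the sum within each color. We prove that a typical resulting model is sub-Gaussian in all directions simultaneously, up to an additive defect $O_\delta(\log q)$ in its log-Laplace transform.

This defect lets us estimate the drift of a diffusion sampler with squared error $O_\delta(\log(nq))$. An error of that size changes the likelihood of a path by only a polynomial factor, which importance sampling corrects.
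\begin{itemize}
\item We prove a concentration inequality for Ising models on randomly refined level sets (Theorem~\ref{thm:conc}). It holds for every external field and throughout the range $0\preceq J\preceq(1-\delta)I$.
\item We give an algorithm, polynomial in $n$ and $q$, for sampling and counting in these models under a linear equation over any abelian group of order $q$ (Theorem~\ref{thm:fiber}).
\item We deduce an $(n(1+\|J\|))^{O_\delta(r+1)}$-time algorithm for $r$ outliers of either sign (Theorem~\ref{thm:main}). This replaces the exponential factor of \citet{klr} by a polynomial one. Under the exponential time hypothesis, the exponent must grow linearly in $r$ (Proposition~\ref{prop:eth}).
\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\bZ_k=\bZ/k\bZ$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\gamma$ is the standard Gaussian density on $\R^n$. Shannon entropy and relative entropy are $\rH$ and $\KL$, with natural logarithms. For a nonempty $\Omega\subseteq\{\pm1\}^n$, we set
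\[
Z_\Omega(J,h)=\sum_{x\in\Omega}\exp\Big(\tfrac12\ip{x}{Jx}+\ip{h}{x}\Big).
\]
We write $\pi_{\Omega,J,h}$ for $\pi_{J,h}$ conditioned on $\Omega$, and $m_\Omega(J,h)=\nabla_h\log Z_\Omega(J,h)$ for its mean.

\section{Preliminaries}
This section states the problem and describes what is known about it. Appendix~\ref{app:background} credits the earlier techniques that enter our proofs.

\subsection{Problem setting}
We want to sample from $\pi_{J,h}$ in total variation (TV) distance and to approximate $Z(J,h)$ multiplicatively under the following condition.

\begin{assumption}\label{ass:spec}
For some $\delta\in(0,1]$ and $0\le r\le n$, all but at most $r$ eigenvalues of $J$, counted with multiplicity, lie in an interval of length $1-\delta$.
\end{assumption}

We regard $\delta$ as a constant. Running times count operations on real numbers, including elementary functions and uniform or Gaussian random draws, and a spectral decomposition is charged $\mathrm{poly}(n)$ operations. Most of the paper concerns models restricted to the following sets.

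\begin{definition}[Fiber]
Let $\Gamma$ be an abelian group of order $q$, given as a product of cyclic groups, and let $g_1,\dots,g_n\in\Gamma$. For $I\subseteq[n]$, put
\[
Y_I(x)=\sum_{i\in I:\ x_i=1}g_i .
\]
A \emph{fiber over $\Gamma$} is a nonempty set $\Omega=\{x\in\{\pm1\}^n:Y_{[n]}(x)=b\}$ with $b\in\Gamma$.
\end{definition}

When $J=0$, fibers are handled by dynamic programming. Start from $z_0(b)=\one\{b=0\}$ and compute
\begin{equation}\label{eq:dp}
z_i(b)=e^{h_i}z_{i-1}(b-g_i)+e^{-h_i}z_{i-1}(b),\qquad i\in[n],\ b\in\Gamma .
\end{equation}
This table lists the nonempty level sets, gives $Z_\Omega(0,h)=z_n(b)$, and yields an exact sample by backtracking. The recursion fails once the spins interact.

\subsection{Spectral outliers and existing samplers}
Adding a multiple of the identity to $J$ leaves $\pi_{J,h}$ unchanged, so we may take the interval in Assumption~\ref{ass:spec} to be $[0,1-\delta]$. Suppose that $r_+$ eigenvalues lie above it and that $-\lambda_1,\dots,-\lambda_{r_-}$ lie below it. For constant accuracy, the algorithms of \citet[Theorem~1.1]{klr} take time
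\begin{equation}\label{eq:klr}
(n\|J\|)^{O(r_++1)}\exp\big(O((\lambda_1+\dots+\lambda_{r_-})/\delta)\big).
\end{equation}
They replace the negative part of $J$ by a well-chosen external field and then correct by rejection, which causes the exponential factor.

Several results avoid this factor for special negative parts. \citet{akv} allow a term $-\lambda\one\one^\top$ of any strength. \citet{ms} prove $O(n\log n)$ mixing of the Glauber dynamics with a term $-vv^\top$, provided that $\max_i|v_i|\le n^{-\Omega(1)}$. \citet{gsz} bound the spectral gap of the Glauber dynamics when the matrix with zero diagonal and off-diagonal entries $\tanh J_{ij}$ has largest eigenvalue below one. The general case remained:
\begin{center}
\emph{Can a constant number of negative outliers be handled in time polynomial in their size?}
\end{center}
The next example shows why neither the Glauber dynamics nor a single change of field can do this.

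\begin{example}[Two modes from one negative eigenvalue]\label{ex:two}
Let $v=(1,\dots,1,-(n-1))$, $J=-nvv^\top$, and $h=0$, so that $\|J\|\le n^3$. The states $\pm\one$ have weight $1$, and every other state has weight at most $e^{-2n}$. Hence $\pi_{J,h}$ is exponentially close to the uniform law on $\{\pm\one\}$. The Glauber dynamics needs exponential time to leave either state, and every product measure gives one of them probability at most $2^{-n}$. The set $\{\pm\one\}$ is the fiber over $\bZ_n$ with $g_i=1$ and $b=0$.
\end{example}

\section{Main Result I: Concentration on Randomly Refined Fibers}\label{sec:conc}
In this section, we split a fiber into polynomially many pieces on which the model is concentrated. Fix a fiber $\Omega$ over a group $\Gamma$ of order $q$.

\begin{definition}[Cells]
For a coloring $R:[n]\to[L]$, let $S_R(x)=(Y_{R^{-1}(l)}(x))_{l\in[L]}\in\Gamma^L$. The \emph{cells} of $R$ are the nonempty level sets of $S_R$ in $\Omega$, and $\cC_R$ is the set of cells.
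\end{definition}

There are at most $q^L$ cells, and each is a fiber over $\Gamma^L$. A \emph{random} coloring assigns independent uniform colors. In Example~\ref{ex:two}, every nonconstant coloring separates the two modes.

The reason this works in general is that configurations in the same cell can exchange a color class without leaving $\Omega$. If distant configurations often shared a cell, these exchanges would create more mass in $\Omega$ than it has. The following lemma quantifies this for $J=0$. For $\vy=(y^1,\dots,y^k)\in\Omega^k$, let
\[
\kappa(\vy)=\Pr_C\big[S_C(y^1)=\dots=S_C(y^k)\big],
\]
where $C$ is a random coloring with $k$ colors.

\begin{lemma}[Crossover inequality]\label{lem:cross}
Let $k\ge2$, $h\in\R^n$, and $\pi=\pi_{\Omega,0,h}$. If $\theta_1,\dots,\theta_k\in\R^n$ sum to zero, then
\[
\E_{\vy\sim\pi^{\otimes k}}\Big[\kappa(\vy)^k\exp\Big(\sum_{j=1}^k\ip{\theta_j}{y^j}\Big)\Big]\le\exp\Big(\frac12\sum_{j=1}^k|\theta_j|^2\Big).
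\]
\end{lemma}

In Lemma~\ref{lem:cross}, the directions are fixed before the coloring is drawn. An algorithm that works inside a cell will meet directions that depend on the coloring. The next result moves the supremum over directions inside the expectation, at a cost polynomial in $q$. Both results are proved in Appendix~\ref{app:conc}.

\begin{proposition}\label{prop:prod}
Let $\alpha\in(0,1]$, and set $k=\lceil24/\alpha^2\rceil$, $L=\lceil e^{k^2}\rceil$, and $A=6k^2L$. For a coloring $R:[n]\to[L]$, define
\[
W_R(h)=\sup_{\theta\in\R^n}\ e^{-(1+\alpha)|\theta|^2}\sum_{c\in\cC_R}\frac{Z_c(0,h+\theta)\,Z_c(0,h-\theta)}{Z_\Omega(0,h)^2}.
\]
Then a random coloring satisfies $\E_R[W_R(h)]\le q^A$ for every $h\in\R^n$.
\end{proposition}

The coefficient $1+\alpha$ can be taken arbitrarily close to $1$, its value for independent uniform spins. This is what allows any interaction of norm below one.

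\begin{theorem}[Concentration on cells]\label{thm:conc}
Let $\delta\in(0,1]$, and take $L$ and $A$ from Proposition~\ref{prop:prod} with $\alpha=\delta/2$. If $0\preceq J\preceq(1-\delta)I$, then for every $h\in\R^n$,
\[
\E_R\Big[\max_{c\in\cC_R}\ \sup_{\theta\in\R^n}\ e^{-2|\theta|^2/\delta}\,Z_c(J,h+\theta)\,Z_c(J,h-\theta)\Big]\le q^A\,Z_\Omega(J,h)^2 .
\]
\end{theorem}
\begin{proof}
Put $P=J^{1/2}$. The Hubbard--Stratonovich identity states that $Z_c(J,h)=\int Z_c(0,h+Pu)\gamma(u)\rd u$. Fix $R$, $c$, and $\theta$, and define
\[
f_\pm(u)=Z_c(0,h\pm\theta+Pu)\gamma(u),\qquad f(u)=Z_\Omega(0,h+Pu)\gamma(u).
\]
Since $\gamma(u+v)\gamma(u-v)=\gamma(u)^2e^{-|v|^2}$, the definition of $W_R$ gives
\[
f_+(u+v)f_-(u-v)\le W_R(h+Pu)\,f(u)^2\exp\big((1+\tfrac\delta2)|\theta+Pv|^2-|v|^2\big).
\]
By the Cauchy--Schwarz inequality,
\[
|\theta+Pv|^2\le\big(|\theta|+\sqrt{1-\delta}\,|v|\big)^2\le\big(1-\tfrac\delta2\big)\big(\tfrac2\delta|\theta|^2+|v|^2\big),
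\]
so the exponent is at most $2|\theta|^2/\delta$.

We now use the Pr\'ekopa--Leindler inequality \citep{prekopa}: if nonnegative measurable functions satisfy $f_+(u+v)f_-(u-v)\le f_0(u)^2$ for all $u,v$, then $\int f_+\int f_-\le(\int f_0)^2$. Together with the Cauchy--Schwarz inequality, it yields
\begin{align*}
e^{-2|\theta|^2/\delta}Z_c(J,h+\theta)Z_c(J,h-\theta)
&\le\Big(\int\sqrt{W_R(h+Pu)}\,f(u)\rd u\Big)^2\\
&\le Z_\Omega(J,h)\int W_R(h+Pu)f(u)\rd u .
\end{align*}
The right-hand side depends on neither $c$ nor $\theta$. Take the expectation over $R$ and apply Proposition~\ref{prop:prod} for each $u$.
\end{proof}

The algorithm uses Theorem~\ref{thm:conc} through the response of the mean to a change of field. For $\rho\in(0,1)$, set
\begin{equation}\label{eq:Delta}
\Delta=(A+2L)\log q+3\log(1/\rho).
\end{equation}

\begin{corollary}\label{cor:lip}
In the setting of Theorem~\ref{thm:conc}, draw $X\sim\pi_{\Omega,J,h}$ and an independent random coloring $R$, and let $c\in\cC_R$ be the cell of $X$. With probability at least $1-2\rho$,
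\[
|m_c(J,h+\theta)-m_c(J,h)|\le\frac8\delta|\theta|+\sqrt{\frac{8\Delta}{\delta}}\qquad\text{for all }\theta\in\R^n .
\]
\end{corollary}
\begin{proof}
By Markov's inequality, the maximum in Theorem~\ref{thm:conc} exceeds $\rho^{-1}q^AZ_\Omega(J,h)^2$ with probability at most $\rho$. Since there are at most $q^L$ cells, $Z_c(J,h)<\rho q^{-L}Z_\Omega(J,h)$ also has probability at most $\rho$. Suppose that neither event occurs, and put $K=2/\delta$. The function
\[
\psi(\theta)=\log Z_c(J,h+\theta)-\log Z_c(J,h)-\ip{\theta}{m_c(J,h)}
\]
is convex and nonnegative, and $\psi(\theta)\le\psi(\theta)+\psi(-\theta)\le K|\theta|^2+\Delta$. Let $v=\nabla\psi(\theta)$. Then
\[
\frac{|v|^2}{4K}+\Delta\ge\psi\Big(\frac v{2K}\Big)\ge\psi(\theta)+\Big\langle v,\frac v{2K}-\theta\Big\rangle\ge\frac{|v|^2}{2K}-|v||\theta| .
\]
Solving this quadratic inequality gives $|v|\le4K|\theta|+2\sqrt{K\Delta}$.
\end{proof}

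The corollary compares the field $h$, for which the cell is typical, with every other field. It does not compare two arbitrary fields in a Lipschitz manner. This suffices because we will couple the algorithm with a stationary process.

\section{Main Result II: Polynomial-Time Sampling and Counting}\label{sec:alg}
We first treat fibers and then reduce spectral outliers to them.

\subsection{Ising models on a fiber}\label{sec:fiber}
\begin{definition}[Solver]
A \emph{$\beta$-solver} receives a fiber $\Omega$ over a group of order $q$, a matrix $0\preceq J\preceq\beta I$, a field $h$, and an accuracy $\eps\in(0,1)$. In time polynomial in $n$, $q$, and $1/\eps$, it returns
\begin{enumerate}
\item a point of $\Omega$ whose law is within TV distance $\eps$ of $\pi_{\Omega,J,h}$, and
\item a number $\hat Z>0$ such that $|\log(\hat Z/Z_\Omega(J,h))|\le\eps$ with probability at least $1-\eps$.
\end{enumerate}
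\end{definition}

The recursion \eqref{eq:dp} is a $0$-solver. Suppose that we have a $(1-\delta)$-solver for some $\delta\in(0,1]$. We will construct a $(1-\frac{15}{16}\delta)$-solver. Given $0\preceq J\preceq(1-\frac{15}{16}\delta)I$, define
\[
J'=\frac{1-\delta}{1-\frac{15}{16}\delta}\,J,\qquad V=(J-J')^{1/2},
\]
so that $0\preceq J'\preceq(1-\delta)I$ and $\|V\|^2\le\delta/16$. Take $L$, $A$, and $\Delta$ as in Section~\ref{sec:conc}, with $\rho$ to be chosen later. For a cell $c$, let
\[
F_c(u)=\log Z_c(J',h+Vu),\qquad
d_c(u)=\sup_{u'\in\R^n}\Big\{|\nabla F_c(u')-\nabla F_c(u)|-\tfrac12|u'-u|\Big\}.
\]
We have $\nabla F_c(u)=Vm_c(J',h+Vu)$, and hence $|\nabla F_c|\le\sqrt n$ and $0\le d_c\le2\sqrt n$. Since $c$ is a fiber over $\Gamma^L$, the given solver can approximate $F_c$ and $\nabla F_c$ at every point.

\paragraph{The target process.}
Under a law $\bP$, let $X\sim\pi_{\Omega,J,h}$, a random coloring $R$, and a standard Brownian motion $B$ be independent. Let $c$ be the cell of $X$, and put $U_t=tVX+B_t$ for $t\in[0,1]$. Given $U_1$, the law of $X$ is $\pi_{\Omega,J',h+VU_1}$, and $R$ is still an independent random coloring. Corollary~\ref{cor:lip} for this model and the bound $\|V\|^2\le\delta/16$ give
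\begin{equation}\label{eq:good}
\bP\big[d_c(U_1)>\sqrt\Delta\big]\le2\rho .
\end{equation}
Given $(R,c)$, the density of the path $U$ with respect to Wiener measure is
\begin{equation}\label{eq:path}
\E_{x\sim\pi_{c,J,h}}\Big[e^{\ip{Vx}{U_1}-|Vx|^2/2}\Big]=\frac{e^{F_c(U_1)}}{Z_c(J,h)} .
\end{equation}
Thus, for $t<1$, the law of $U_1$ given $(R,c)$ and the path up to $U_t=y$ is
\[
\nu_{c,t,y}(\rd u)\propto\exp\Big(F_c(u)-\frac{|u-y|^2}{2(1-t)}\Big)\rd u .
\]
By the tower property, the conditional mean of $VX$ given the same information is $a(c,t,y)=\int\nabla F_c\,\rd\nu_{c,t,y}$. This is the drift of $U$. We estimate it by short runs of Langevin dynamics, which need not mix.

\begin{lemma}[Drift estimation]\label{lem:drift}
Given a cell $c$, $t\in[0,1)$, and $y\in\R^n$, we can compute in time polynomial in $n$, $q$, and $1/\rho$ a random vector $\hat a$ such that
\[
|\hat a|\le\sqrt n,\qquad\E|\hat a-\E\hat a|^2\le\rho,\qquad|\E\hat a-a(c,t,y)|\le2\int d_c\,\rd\nu_{c,t,y}+11 .
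\]
\end{lemma}

\paragraph{The proposal.}
Put $N=\lceil n/\rho\rceil$ and $t_j=j/N$. Let $\bQ$ be the law of the following experiment.
\begin{enumerate}
\item Draw a random coloring $R$, list its cells by \eqref{eq:dp}, and draw $c$ uniformly from $\cC_R$.
\item Set $U_0=0$. For $j=0,\dots,N-1$, compute $\hat a_j$ by Lemma~\ref{lem:drift} at $(c,t_j,U_{t_j})$ with fresh randomness, and draw $U_{t_{j+1}}\sim\cN(U_{t_j}+\hat a_j/N,\ I/N)$.
\item Draw $X\sim\pi_{c,J',h+VU_1}$ and give it the weight
\[
w=|\cC_R|\;e^{F_c(U_1)}\exp\Big(-\sum_{j=0}^{N-1}\Big[\ip{\hat a_j}{U_{t_{j+1}}-U_{t_j}}-\frac{|\hat a_j|^2}{2N}\Big]\Big).
\]
\end{enumerate}
We extend $\bP$ by computing the vectors $\hat a_j$ along the target process in the same way. Both $\bP$ and $\bQ$ then give a law to the tuple $(R,c,(U_{t_j})_j,(\hat a_j)_j,X)$.

\begin{lemma}[Importance weights]\label{lem:weights}
On this tuple, $\rd\bP/\rd\bQ=w/Z_\Omega(J,h)$. Moreover, with $\Xi=e^{33\Delta+1000}$,
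\[
\bP\big[w>\Xi\,Z_\Omega(J,h)\big]\le35n\rho .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:fiber}. By \eqref{eq:Delta}, $\Xi$ is polynomial in $q$ and $1/\rho$. The formula for $\rd\bP/\rd\bQ$ is exact even on cells where the drift estimates are poor, so the algorithm never has to recognize the good cells.

\begin{theorem}[Sampling and counting on a fiber]\label{thm:fiber}
For every $\delta\in(0,1]$, there is a $(1-\delta)$-solver. Its running time is at most $(2nq/\eps)^{C_\delta}$, where $C_\delta$ depends only on $\delta$.
\end{theorem}
\begin{proof}
It suffices to complete the step from $1-\delta$ to $1-\frac{15}{16}\delta$. Starting from the $0$-solver, a number of steps depending only on the final value of $\delta$ then proves the theorem.

Write $Z=Z_\Omega(J,h)$. Set $\zeta=\eps^2/24$, $\rho=\zeta/(35n)$, and $M=\lceil\Xi/\zeta^2\rceil$. Draw independent pairs $(X_i,w_i)$, $i\in[M]$, from $\bQ$. Return $\hat Z=\frac1M\sum_iw_i$, and return $X_i$ with probability proportional to $w_i$.

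Split $w/Z$ according to whether it exceeds $\Xi$. Under $\bQ$, the lower part has second moment at most $\Xi$. The upper part has mean $\bP[w>\Xi Z]\le\zeta$ by Lemma~\ref{lem:weights}. Therefore
\[
\E|\hat Z/Z-1|\le\sqrt{\Xi/M}+2\zeta\le3\zeta .
\]
By Markov's inequality, $|\hat Z/Z-1|\le\eps/4$ with probability at least $1-\eps/2$. For any $D\subseteq\Omega$, put $p_D=\sum_iw_i\one\{X_i\in D\}/\sum_iw_i\in[0,1]$. The output lies in $D$ with probability $\E[p_D]$, while $\pi_{\Omega,J,h}(D)=\E[p_D\hat Z/Z]$. So the TV error is at most $3\zeta\le\eps/8$.

Steps 1 and 2 of the proposal can be run exactly. In step 3, we obtain $X$ and $e^{F_c(U_1)}$ from two independent calls to the given solver with accuracy $\eps/(8M)$. Under a suitable coupling, with probability at least $1-\eps/4$, all $M$ samples equal the exact ones and all weights are within a factor $e^{\eps/8}$ of the exact ones. Such a change of weights moves the resampling distribution by at most $\eps/4$ in TV. The total TV error is thus at most $\eps/8+\eps/4+\eps/4<\eps$. Also, $|\log(\hat Z/Z)|\le\eps/3+\eps/8$ with probability at least $1-3\eps/4$.

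The number of calls to the given solver, their inverse accuracies, and the order $q^L$ of their group are all polynomial in $n$, $q$, and $1/\eps$, with exponents depending only on $\delta$.
\end{proof}

\paragraph{Remark.}
Summing over $b\in\Gamma$ allows any nonnegative weight that is a function of $Y_{[n]}(x)$. Theorem~\ref{thm:fiber} therefore covers any constant number of linear equations or inequalities with polynomially bounded integer coefficients, together with $O(\log n)$ parity checks.

\subsection{Ising models with spectral outliers}\label{sec:outliers}
We now round the outlying eigenvectors and apply Theorem~\ref{thm:fiber}. A rejection step in the manner of \citet{jvv} removes the rounding error and makes the dependence on the sampling accuracy polylogarithmic. The proofs for this subsection are in Appendix~\ref{app:outliers}.

\begin{theorem}[Outliers of either sign]\label{thm:main}
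For every $\delta\in(0,1]$, there is a constant $C'_\delta$ with the following property. Suppose that $n\ge2$ and Assumption~\ref{ass:spec} holds, and let
\[
T=\big(n(1+\|J\|)\big)^{C'_\delta(r+1)} .
\]
Then, for every $h\in\R^n$ and $\eps\in(0,1)$, we can
\begin{enumerate}
\item sample from $\pi_{J,h}$ within TV distance $\eps$ in time $T\log^2(2/\eps)$, and
\item compute $Z(J,h)$ within a factor $e^\eps$, with probability at least $3/4$, in time $T\eps^{-2}\log(2/\eps)$.
\end{enumerate}
\end{theorem}

For fixed $r$ and $\delta$, the bound \eqref{eq:klr} is polynomial in $n$ only when the negative outliers have size $O(\log n)$. Theorem~\ref{thm:main} allows any polynomial size.

\begin{example}[Posterior sampling with precise measurements]
Let the prior be $\pi_{J_0,h}$ with $0\preceq J_0\preceq(1-\delta)I$. We observe $y\sim\cN(Dx,\sigma^2I_r)$ for a matrix $D\in\R^{r\times n}$. The posterior is an Ising model with interaction matrix $J_0-D^\top D/\sigma^2$, which has at most $r$ eigenvalues outside $[0,1-\delta]$. For fixed $r$ and every $y$, Theorem~\ref{thm:main} samples it in time polynomial in $n$ and $\|D\|/\sigma$. The bound \eqref{eq:klr} grows exponentially in $1/\sigma^2$.
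\end{example}

The interval cannot be made longer than one, by the hardness result of \citet{gkk}. A variant of the reduction of \citet{klr} shows that the exponent also has the right order in $r$. This statement concerns algorithms in the usual bit model.

\begin{proposition}\label{prop:eth}
Assume the randomized exponential time hypothesis. There is a constant $\omega>0$ such that, for every fixed $r\ge1$, no algorithm samples all Ising models with $J\preceq0$ of rank at most $r$ within TV distance $1/4$ in time $O\big((n(1+\|J\|))^{\omega r}\big)$.
\end{proposition}

\section*{Conclusion and Discussion}
We showed that a constant number of spectral outliers, of either sign and of polynomial size, leave a high-temperature Ising model tractable. The proof reduces the outliers to a linear equation over a finite group and restores concentration by splitting that equation at random.

The algorithm is not practical. The number of colors is $\exp(\Theta(\delta^{-4}))$, and it enters the exponent of the running time. When there are no negative outliers, \citet{klr} have an exponent independent of $\delta$, and the Markov chains of \citet{akv} and \citet{ms} are far faster where they apply. We do not know whether time $\mathrm{poly}(n,q,1/\delta)$ is possible in Theorem~\ref{thm:fiber}. Our argument also does not cover the boundary case $\delta=0$.

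\appendix
\section{Proofs}
\subsection{Concentration on randomly refined fibers (Section~\ref{sec:conc})}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Index the configurations and the colors by $\bZ_k$. Constant colorings show that $\kappa>0$ on $\Omega^k$. Let $\nu$ be any law on $\Omega^k$, and write
\[
m^j=\E_\nu[y^j],\qquad\bar m=\frac1k\sum_jm^j,\qquad\Lambda=-\E_\nu[\log\kappa(\vy)].
\]
We will prove
\begin{equation}\label{eq:entropy}
\KL(\nu\|\pi^{\otimes k})\ge\frac12\sum_j|m^j-\bar m|^2-k\Lambda .
\end{equation}
This implies the lemma. Indeed, by the Gibbs variational principle and $\sum_j\theta_j=0$, the logarithm of the expectation in the lemma equals
\[
\max_\nu\Big\{\sum_j\ip{\theta_j}{m^j-\bar m}-k\Lambda-\KL(\nu\|\pi^{\otimes k})\Big\},
\]
which is at most $\frac12\sum_j|\theta_j|^2$ by \eqref{eq:entropy}.

Draw $\vy\sim\nu$. Then draw $C$ uniformly among the colorings for which $S_C(y^j)$ does not depend on $j$, so that $\rH(C\mid\vy)=n\log k-\Lambda$. For $s\in\bZ_k$, define $x^s$ by $x^s_i=y_i^{C(i)+s}$. Each $x^s$ lies in $\Omega$, because
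\[
Y_{[n]}(x^s)=\sum_{l\in\bZ_k}Y_{C^{-1}(l)}(y^{l+s})=\sum_{l\in\bZ_k}Y_{C^{-1}(l)}(y^0)=b .
\]
Hence $\rH(x^s)+\ip{h}{\E x^s}\le\log Z_\Omega(0,h)$. Summing over $s$ and using $\sum_sx^s=\sum_jy^j$, we get
\begin{equation}\label{eq:gain}
\KL(\nu\|\pi^{\otimes k})=k\log Z_\Omega(0,h)-\sum_j\ip{h}{m^j}-\rH(\vy)\ge\sum_s\rH(x^s)-\rH(\vy).
\end{equation}

We bound the last difference one site at a time. Let $\vy_i=(y^j_i)_j$, and let $\cF_i$ be generated by $(\vy_{i'},C(i'))_{i'<i}$. Put
\[
p^j_i=\E[y^j_i\mid\cF_i],\qquad\tilde p^s_i=\E[x^s_i\mid\cF_i],\qquad\lambda_i=\log k-\rH(C(i)\mid\vy_i,\cF_i).
\]
The families $(p^j_i)_j$ and $(\tilde p^s_i)_s$ have the same average, which we call $\bar p_i$. Conditioning on all of $\vy$ can only decrease the entropy in $\lambda_i$, so the chain rule gives $\sum_i\lambda_i\le n\log k-\rH(C\mid\vy)=\Lambda$.

Let $\mathsf h(p)$ be the entropy of a $\pm1$ variable with mean $p$, and let $\mathsf d(p\|p')$ be the relative entropy between two such variables. The chain rule gives $\rH(x^s)\ge\sum_i\E\,\mathsf h(\tilde p^s_i)$. Together with subadditivity, it also gives
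\[
\rH(\vy)=\rH(\vy,C)-\rH(C\mid\vy)\le\sum_{i,j}\E\,\mathsf h(p^j_i)-\sum_i\lambda_i+\Lambda .
\]
Any $k$ numbers $p^j\in[-1,1]$ with average $\bar p$ satisfy $\sum_j\mathsf h(p^j)=k\,\mathsf h(\bar p)-\sum_j\mathsf d(p^j\|\bar p)$. Applying this to both families, we obtain
\begin{equation}\label{eq:sites}
\sum_s\rH(x^s)-\rH(\vy)\ge\sum_{i,j}\E\,\mathsf d(p^j_i\|\bar p_i)-\sum_{i,s}\E\,\mathsf d(\tilde p^s_i\|\bar p_i)+\sum_i\lambda_i-\Lambda .
\end{equation}

Pinsker's inequality gives $\mathsf d(p\|p')\ge(p-p')^2/2$. By Jensen's inequality, the first sum on the right is therefore at least $\frac12\sum_j|m^j-\bar m|^2$.

For the second sum, condition on $\cF_i$. Compare the law of $(\vy_i,C(i))$ with the law in which $C(i)$ is replaced by an independent uniform color. Their relative entropy has expectation $\lambda_i$. Under the map $(\vy_i,C(i))\mapsto y_i^{C(i)+s}$, these two laws become $\pm1$ variables with means $\tilde p^s_i$ and $\bar p_i$. By data processing, $\E\,\mathsf d(\tilde p^s_i\|\bar p_i)\le\lambda_i$.

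The last three terms of \eqref{eq:sites} thus add up to at least $-(k-1)\sum_i\lambda_i-\Lambda\ge-k\Lambda$. With \eqref{eq:gain}, this proves \eqref{eq:entropy}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
Fix $h$, and write $\pi=\pi_{\Omega,0,h}$, $W_R=W_R(h)$, and $M=\E_R[W_R]$. The sum over cells in the definition of $W_R$ equals
\[
\Phi_R(\theta)=\E_{(y,z)\sim\pi^{\otimes2}}\Big[\one\{S_R(y)=S_R(z)\}\,e^{\ip{\theta}{y-z}}\Big].
\]
Since $\nabla\log\Phi_R\in[-2,2]^n$, the supremum defining $W_R$ is attained at some $\theta_R$, and the first-order condition gives $\theta_R\in[-1,1]^n$. In particular, $0<M<\infty$. Define a measure of total mass $M$ on triples $(R,y,z)$ by
\[
\mu(R,y,z)=L^{-n}\,\pi(y)\pi(z)\,\one\{S_R(y)=S_R(z)\}\exp\big(\ip{\theta_R}{y-z}-(1+\alpha)|\theta_R|^2\big).
\]
We estimate the mass of one event under $\mu^{\otimes k}$ from both sides.

\emph{Step 1: a lower bound.}
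Let $C_1,\dots,C_{2k}$ be independent random colorings with $k$ colors. The \emph{signature} of $(R,y,z)$ is the list of the group elements $Y_I(y)$ and $Y_I(z)$ for
\[
I=R^{-1}(l)\cap C_s^{-1}(l'),\qquad l\in[L],\ s\in[2k],\ l'\in[k].
\]
There are at most $\Sigma=q^{4k^2L}$ signatures. Let $\mathcal M$ be the $\mu^{\otimes k}$-mass of the $k$-tuples $(R_j,y^j,z^j)_{j\in[k]}$ whose $k$ signatures agree, averaged over $C_1,\dots,C_{2k}$. Convexity of $t\mapsto t^k$ gives
\begin{equation}\label{eq:lower}
\mathcal M\ge\Sigma^{1-k}M^k .
\end{equation}

\emph{Step 2: exchanging color classes.}
Fix $R_1,\dots,R_k$ and a sign vector $\sigma\in\{\pm1\}^L$, which may depend on them. Define
\[
\theta_j(i)=\sigma_{R_j(i)}\,\theta_{R_j}(i),\qquad\bar\theta=\frac1k\sum_j\theta_j,\qquad T=\sum_j|\theta_j|^2 .
\]
Let $(\tilde y^j,\tilde z^j)$ be obtained from $(y^j,z^j)$ by exchanging the two spins at every site $i$ with $\sigma_{R_j(i)}=-1$. This map is an involution of $\{(y,z)\in\Omega^2:S_{R_j}(y)=S_{R_j}(z)\}$. It preserves $\pi(y)\pi(z)$, and
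\[
\ip{\theta_{R_j}}{y^j-z^j}=\ip{\theta_j}{\tilde y^j-\tilde z^j}.
\]
The values $S_{C_s}(\tilde y^j)$ and $S_{C_s}(\tilde z^j)$ are determined by $\sigma$ and the signature of the $j$-th triple. If the signatures agree, these values do not depend on $j$. Using $C_1,\dots,C_k$ for $\tilde\vy$ and the other $k$ colorings for $\tilde\vz$, we see that the signatures agree with probability at most $\kappa(\tilde\vy)^k\kappa(\tilde\vz)^k$. After the change of variables, this gives $\mathcal M\le\E_{R_1,\dots,R_k}[e^{-(1+\alpha)T}\mathcal I]$, where
\[
\mathcal I=\E_{(\vy,\vz)\sim\pi^{\otimes2k}}\Big[\kappa(\vy)^k\kappa(\vz)^k\prod_j\one\{S_{R_j}(y^j)=S_{R_j}(z^j)\}\,e^{\ip{\theta_j}{y^j-z^j}}\Big].
\]

\emph{Step 3: applying the crossover inequality.}
Put $\eta=\alpha/4$ and write $\theta_j=(\theta_j-\bar\theta)+\bar\theta$. H\"older's inequality and $\kappa\le1$ yield
\[
\mathcal I\le\E\Big[\kappa(\vy)^k\kappa(\vz)^k\exp\Big(\sum_j\frac{\ip{\theta_j-\bar\theta}{y^j-z^j}}{1-\eta}\Big)\Big]^{1-\eta}\ \prod_j\Phi_{R_j}(\bar\theta/\eta)^\eta .
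\]
Apply Lemma~\ref{lem:cross} to the independent tuples $\vy$ and $\vz$. Since $\sum_j|\theta_j-\bar\theta|^2\le T$, the first factor is at most $e^{T/(1-\eta)}$. For the other factors, use $\Phi_R(\theta)\le W_Re^{2|\theta|^2}$. We obtain
\begin{equation}\label{eq:holder}
\mathcal I\le\exp\Big(\frac T{1-\eta}+\frac{2k|\bar\theta|^2}\eta\Big)\prod_jW_{R_j}^\eta .
\end{equation}

\emph{Step 4: choosing the signs.}
For an ordered pair $j\ne j'$, let $T_{jj'}=\sum_i\theta_{R_j}(i)^2\,\one\{R_j(i)=R_{j'}(i)\}$. For uniformly random $\sigma$,
\[
\E_\sigma\big[k|\bar\theta|^2\big]=\frac1k\sum_{j,j'}\sum_i\theta_{R_j}(i)\theta_{R_{j'}}(i)\one\{R_j(i)=R_{j'}(i)\}\le\frac1k\Big(T+\sum_{j\ne j'}T_{jj'}\Big).
\]
Choose $\sigma$ for which $k|\bar\theta|^2$ is at most this bound. Our parameters satisfy $1/(1-\eta)\le1+\alpha/3$ and $2/(\eta k)\le\alpha/3$. With $G=\sum_{j\ne j'}T_{jj'}-T$, inequality \eqref{eq:holder} and another application of H\"older's inequality give
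\begin{equation}\label{eq:upper}
\mathcal M\le\E\Big[e^{\alpha G/3}\prod_jW_{R_j}^\eta\Big]\le M^{k\eta}\ \E\Big[\exp\Big(\frac{\alpha G}{3(1-\eta)}\Big)\Big]^{1-\eta}.
\end{equation}

We claim that $\E[e^G]\le1$. The variable $G$ is the average, over the $k(k-1)$ ordered pairs, of $k(k-1)T_{jj'}-k|\theta_{R_j}|^2$. Given $R_j$, the indicators in $T_{jj'}$ are independent with mean $1/L$. Since $\theta_{R_j}(i)^2\le1$ and $L\ge e^{k^2}$,
\[
\E\big[e^{k^2T_{jj'}}\mid R_j\big]=\prod_i\Big(1+\frac{e^{k^2\theta_{R_j}(i)^2}-1}L\Big)\le\exp\Big(\frac{e^{k^2}}L|\theta_{R_j}|^2\Big)\le e^{|\theta_{R_j}|^2}.
\]
The claim follows by convexity of the exponential.

As $\alpha/(3(1-\eta))\le1$, Jensen's inequality shows that the last factor in \eqref{eq:upper} is at most $1$. Comparing with \eqref{eq:lower}, we get $M^{k(1-\eta)}\le\Sigma^{k-1}$. Hence $M\le\Sigma^{4/3}\le q^{6k^2L}$.
\end{proof}

\subsection{Ising models on a fiber (Section~\ref{sec:fiber})}\label{app:fiber}

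\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $s=1-t$, $\nu=\nu_{c,t,y}$, and $\bar d=\int d_c\,\rd\nu$. For $u\in\R^n$, run the given solver $n$ times independently on $(c,J',h+Vu)$ with accuracy $1/(2\sqrt n)$. Let $G(u)$ be $V$ times the average of the $n$ samples. Then $|G(u)|\le\sqrt n$. Its bias and its root mean square fluctuation are each at most $1$, so
\begin{equation}\label{eq:oracle}
\E|G(u)-\nabla F_c(u)|\le2 .
\end{equation}

Let $B'$ be a standard Brownian motion and $\xi_0=y$. On each interval $\tau\in[j/n,(j+1)/n]$, let
\[
\rd\xi_\tau=(y-\xi_\tau+sG_j)\,\rd\tau+\sqrt{2s}\,\rd B'_\tau ,\qquad G_j=G(\xi_{j/n}),
\]
where each $G_j$ uses fresh randomness. Given $\xi_{j/n}$ and $G_j$, the next grid value has an explicit Gaussian law, so the grid values can be simulated exactly.

For the analysis, take $\xi^*_0\sim\nu$ independent of everything else, and let
\[
\rd\xi^*_\tau=\big(y-\xi^*_\tau+s\nabla F_c(\xi^*_\tau)\big)\rd\tau+\sqrt{2s}\,\rd B'_\tau .
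\]
The drift equals $s\nabla\log\nu$ and is globally Lipschitz, so $\xi^*_\tau\sim\nu$ for all $\tau$. Put $\phi(\tau)=\E|\xi_\tau-\xi^*_\tau|$. Completing the square shows that $\nu$ is a mixture of the laws $\cN(y+sVx,sI)$ over $x\in c$. Hence $\phi(0)\le2\sqrt n$.

By variation of constants, $\xi_\tau-y$ is the sum of a vector of norm at most $\sqrt n$ and a centered Gaussian vector with covariance at most $I$. Thus $\E|\xi_\tau-y|\le2\sqrt n$. For $j=\lfloor n\tau\rfloor$, it follows that $\E|\xi_\tau-\xi_{j/n}|\le3\sqrt n/n+\sqrt2\le5$. We now use \eqref{eq:oracle} and the definition of $d_c$ at the stationary point $\xi^*_\tau$:
\begin{equation}\label{eq:graderr}
\E|G_j-\nabla F_c(\xi^*_\tau)|\le2+\tfrac12\E|\xi_{j/n}-\xi^*_\tau|+\E\,d_c(\xi^*_\tau)\le\tfrac12\phi(\tau)+\bar d+5 .
\end{equation}
The Brownian terms cancel in $\xi-\xi^*$, so
\[
\phi(\tau)\le e^{-\tau}\phi(0)+\int_0^\tau e^{-(\tau-\tau')}\big(\tfrac12\phi(\tau')+\bar d+5\big)\rd\tau' .
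\]
Gr\"onwall's inequality gives $\phi(\tau)\le2\sqrt n\,e^{-\tau/2}+2(\bar d+5)$. At $\tau_0=\lceil\log(4n)\rceil$, the first term is at most $1$. Since $\E\nabla F_c(\xi^*_{\tau_0})=a(c,t,y)$, inequality \eqref{eq:graderr} yields
\[
|\E G_{n\tau_0}-a(c,t,y)|\le2\bar d+11 .
\]
Take $\hat a$ to be the average of $\lceil n/\rho\rceil$ independent copies of $G_{n\tau_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Write $Z=Z_\Omega(J,h)$. The coloring has the same law under $\bP$ and $\bQ$. Given $R$, the cell $c$ has probability $Z_c(J,h)/Z$ under $\bP$ and $1/|\cC_R|$ under $\bQ$.

Given $(R,c)$, take as a reference the law in which $U$ is a Brownian motion and each $\hat a_j$ is computed from $(c,t_j,U_{t_j})$. By \eqref{eq:path}, the density of $\bP$ with respect to this reference is $e^{F_c(U_1)}/Z_c(J,h)$. The density of $\bQ$ is
\[
\exp\Big(\sum_j\Big[\ip{\hat a_j}{U_{t_{j+1}}-U_{t_j}}-\frac{|\hat a_j|^2}{2N}\Big]\Big).
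\]
Given all these variables, $X$ has law $\pi_{c,J',h+VU_1}$ under both $\bP$ and $\bQ$. Multiplying the ratios gives $\rd\bP/\rd\bQ=w/Z$.

From now on we work under $\bP$. Let $\cG_t$ be generated by $R$, $c$, the path $U$ up to time $t$, and the random seeds of the drift estimates. The seeds are independent of $(X,R,B)$. By Bayes' rule, the law of $X$ given $\cG_t$ is $\pi_{c,J-tV^2,h+VU_t}$. Define
\[
\Psi(t,u)=\log Z_c(J-tV^2,h+Vu),\qquad a_t=\E[VX\mid\cG_t]=\nabla_u\Psi(t,U_t).
\]
Then $a_t$ is a martingale bounded by $\sqrt n$, and $a_t=a(c,t,U_t)$ for $t<1$. The process $\tilde B_t=U_t-\int_0^ta_{t'}\rd t'$ is a continuous $\cG_t$-martingale with quadratic covariation $tI$, hence a Brownian motion.

Direct differentiation gives $\partial_t\Psi+\frac12\mathrm{tr}\nabla_u^2\Psi=-\frac12|\nabla_u\Psi|^2$. It\^o's formula therefore yields
\[
F_c(U_1)-\log Z_c(J,h)=\int_0^1\ip{a_t}{\rd U_t}-\frac12\int_0^1|a_t|^2\rd t .
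\]
Put $e_t=a_t-\hat a_j$ for $t\in[t_j,t_{j+1})$, and $\cE=\int_0^1|e_t|^2\rd t$. Substituting into the definition of $w$, we get
\[
\log\frac wZ=\log\frac{|\cC_R|\,Z_c(J,h)}Z+\int_0^1\ip{e_t}{\rd\tilde B_t}+\frac\cE2 .
\]
The process $e_t$ is bounded and adapted, so $\exp(\int_0^1\ip{e_t}{\rd\tilde B_t}-\cE/2)$ has mean $1$. By Markov's inequality, with probability at least $1-\rho$,
\begin{equation}\label{eq:logw}
\log(w/Z)\le L\log q+\log(1/\rho)+\cE\le\Delta+\cE .
\end{equation}

It remains to bound $\cE$. Define
\[
\chi_j=\hat a_j-\E[\hat a_j\mid R,c,U_{t_j}],\qquad p_j=\bP\big[d_c(U_1)>\sqrt\Delta\mid R,c,U_{t_j}\big].
\]
Since $d_c\le2\sqrt n$, we have $\int d_c\,\rd\nu_{c,t_j,U_{t_j}}\le\sqrt\Delta+2\sqrt n\,p_j$. Lemma~\ref{lem:drift} gives, for $t\in[t_j,t_{j+1})$,
\[
|e_t|\le(2\sqrt\Delta+11)+|a_t-a_{t_j}|+|\chi_j|+4\sqrt n\,p_j .
\]
Squaring and using $p_j^2\le p_j$, we obtain $\cE\le4(2\sqrt\Delta+11)^2+4\cE'$, where
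\[
\cE'=\sum_j\int_{t_j}^{t_{j+1}}\big(|a_t-a_{t_j}|^2+|\chi_j|^2+16np_j\big)\rd t .
\]
By orthogonality of martingale increments, the first term contributes at most $\E|a_1|^2/N\le\rho$ to $\E[\cE']$. The second contributes at most $\rho$ by Lemma~\ref{lem:drift}, and the third at most $32n\rho$ by \eqref{eq:good}. Hence $\cE'\le1$ with probability at least $1-34n\rho$, and in that case $\cE\le32\Delta+972$. Combining this with \eqref{eq:logw} proves the lemma.
\end{proof}

\subsection{Ising models with spectral outliers (Section~\ref{sec:outliers})}\label{app:outliers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding a multiple of the identity to $J$ multiplies $Z(J,h)$ by a known factor. Let $\Lambda=2\|J\|+1$, computed before this shift. After the shift, we can write
\[
J=J_0+\sum_{s=1}^r\lambda_sv_sv_s^\top,\qquad0\preceq J_0\preceq(1-\delta)I,\quad|v_s|=1,\quad|\lambda_s|\le\Lambda .
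\]
Let $M=\lceil(r+1)\Lambda n^2\rceil$. Round each entry of $v_s$ toward zero to a multiple of $1/M$, and call the result $\tilde v_s$. Then $|\ip{v_s}x^2-\ip{\tilde v_s}x^2|\le2n^2/M$ on $\{\pm1\}^n$. Let $f(x)=\exp(\frac12\ip x{Jx}+\ip hx)$, and define $\tilde f$ in the same way with $\tilde v_s$ in place of $v_s$. We have $|\log(f/\tilde f)|\le1$.

Take $\Gamma=\bZ_{2nM+1}^r$ and $g_i=(M\tilde v_s(i))_{s\in[r]}$. The integer vector $\sum_{i:x_i=1}(M\tilde v_s(i))_s$ lies in $[-nM,nM]^r$, so $Y_{[n]}(x)$ determines every $\ip{\tilde v_s}x$. Consequently
\[
\tilde f(x)=\exp\big(\tfrac12\ip x{J_0x}+\ip hx\big)\,\varphi(Y_{[n]}(x))
\]
for an explicit positive function $\varphi$ on $\Gamma$, and $q=|\Gamma|=(n\Lambda)^{O(r)}$.

For a prefix $(x_1,\dots,x_i)$, let $\tilde Z(x_1,\dots,x_i)$ be the sum of $\tilde f$ over its completions, and write $\tilde Z$ for the empty prefix. For $i=n$ this quantity is explicit. For $i<n$, it is a combination, with known positive coefficients, of at most $q$ partition functions on fibers. Their interaction matrix is a principal submatrix of $J_0$, so Theorem~\ref{thm:fiber} applies. By taking medians, we can estimate any such quantity within a factor $e^{1/n}$, with failure probability $\zeta$, in time $(nq)^{O_\delta(1)}\log(2/\zeta)$.

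Suppose first that each estimate is clipped to its accurate range. A \emph{trial} uses fresh estimates and chooses $x_1,\dots,x_n$ in turn, each with probability proportional to the estimate for the extended prefix. Let $p(x)$ be the product of the probabilities used. We may imagine that the estimates for all prefixes were drawn in advance. Given them, $p$ is a probability distribution with $|\log(p(x)\tilde Z/\tilde f(x))|\le2$. Hence
\[
e^{-3}\tilde Z\le f(x)/p(x)\le e^3\tilde Z\qquad\text{for all }x .
\]
Let $\check Z$ be the estimate of $\tilde Z$, and accept $x$ with probability $f(x)/(e^4p(x)\check Z)\in[e^{-8},1]$. The probability of proposing and accepting $x$ is proportional to $f(x)$, so an accepted sample has law $\pi_{J,h}$. Among $O(\log(2/\eps))$ trials, one is accepted with probability at least $1-\eps/2$.

The ratio $f(x)/p(x)$ has mean $Z(J,h)$ and is within a constant factor of it. By Chebyshev's inequality, its average over $O(\eps^{-2})$ trials is within a factor $e^\eps$ of $Z(J,h)$ with probability at least $7/8$.

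Finally, choose $\zeta$ to be $\eps/8$ divided by the total number of estimates used. The actual algorithm then agrees with the clipped one with probability at least $1-\eps/8$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eth}]
We use the sparsification lemma \citep{ipz} and the standard linear-size reduction from 3-SAT to 1-in-3-SAT. Under the hypothesis, they give constants $\omega_0,C_0>0$ such that no bounded-error algorithm decides 1-in-3-SAT with $n$ variables and $m\le C_0n$ clauses in time $O(2^{\omega_0n})$.

For each clause, the number of true literals minus one is an affine function of $x\in\{\pm1\}^n$ with values in $\{-1,0,1,2\}$. Divide these functions into $r$ lists $(\ell_{s,0},\ell_{s,1},\dots)$ of length at most $\lceil m/r\rceil$, and put $\ell_s=\sum_j3^j\ell_{s,j}$. None of $-1,1,2$ is divisible by $3$, so $\ell_s(x)=0$ exactly when every $\ell_{s,j}(x)=0$.

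The law proportional to $\exp(-2n\sum_s\ell_s(x)^2)$ is an Ising model with $J\preceq0$ of rank at most $r$ and $\|J\|\le\mathrm{poly}(n)\,9^{m/r}$. If the formula is satisfiable and $n\ge2$, the non-solutions have total probability at most $2^ne^{-2n}\le1/4$. A sampler as in the statement would then find a solution with probability at least $1/2$ in time $\mathrm{poly}(n)\,9^{\omega C_0n}$. This is a contradiction for $\omega=\omega_0/(4C_0)$.
\end{proof}

\section{Additional Background Information}\label{app:background}

\subsection{Entropy inequalities and decompositions}
The gain of entropy at midpoints of the discrete cube was studied by \citet{ov} and \citet{grst}, and entropy production under random crossover by \citet{cs}. Lemma~\ref{lem:cross} is an inequality of this type with $k$ parents, in which the crossover is conditioned to preserve a constraint. The use of the Hubbard--Stratonovich transform to turn a spectral condition into convexity is due to \citet{bb}, and it is also central to \citet{klr}.

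Decompositions of a measure on the cube into a few nearly independent pieces were developed by \citet{austin} and \citet{eldan20}, among others. They control transport distances or covariances of the pieces. Our algorithm needs pieces that can be listed without sampling from the measure. It also needs control of their exponentially unlikely tails, since a change of field can make such a tail dominant. Theorem~\ref{thm:conc} provides both.

\subsection{Diffusion samplers and importance weights}
The process $U_t$ is the stochastic localization of \citet{eldan13}, which \citet{ams} turned into a sampler for spin glasses. Estimating its drift by an inner Langevin chain, and doing so recursively, appears in \citet{rdmc,rsdmc}. Correcting an inexact drift by path weights is a standard use of Girsanov's theorem; see \citet{pis}. The truncation argument in the proof of Theorem~\ref{thm:fiber} follows \citet{cd}. What makes these tools run in polynomial time here is the logarithmic defect in Corollary~\ref{cor:lip}.

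\end{document}
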